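# Inferring CDNF Invariants Through a Leaky Fence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Polynomial bounds for interpolation-based invariant inference rest on the *fence condition*: the whole inner boundary of some invariant is reachable in $s$ steps, or its whole outer boundary reaches a bad state in $s$ steps. We study how the cost of inference grows as the fence is taken down, for propositional systems, counting each SAT call as one step. The *leak* of an invariant is the largest $\gamma$ such that some subcube, untouched by $s$-step search in either direction, has at least $\gamma$ states on each side of the invariant. Let $n$ be the number of variables and $m$ the sum of the invariant's CNF and DNF sizes. We show:

1. If $\gamma=0$, which is strictly weaker than either fence condition, an invariant can be inferred deterministically in $\mathrm{poly}(n,m)$ steps.
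2. For every $\gamma$, a randomized algorithm infers an invariant in $(\gamma+2)^{O(1)}(nm)^{O(\sqrt{\log(\gamma+2)})}$ expected steps.
3. For algorithms with black-box access to the transition relation, the second bound is optimal in the worst case, up to the constants in the exponents. For such algorithms neither the CNF size nor the DNF size can be dropped, even when $\gamma=0$.

## 1 Introduction

SAT-based model checkers [7, 18] find inductive invariants far more often than complexity theory suggests they should. Deciding whether a short invariant exists is $\Sigma_2^P$-complete, and finding one takes exponentially many black-box queries [10, 16]. A theory of invariant inference must therefore say which property of a system makes inference feasible, and how much of that property is needed.

For interpolation, the known answer is the *fence condition* of Feldman, Sagiv, Shoham and Wilcox [11]. Consider the edges of the Boolean hypercube that cross from an invariant to its complement. The forwards condition requires every such edge to have its inner endpoint reachable in $s$ steps. The backwards condition requires every outer endpoint to reach a bad state in $s$ steps. When both hold, *CDNF invariants*, those with a short CNF and a short DNF, can be inferred efficiently [11]. Feldman and Shoham [13] showed that either condition alone is enough.

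These conditions are fragile. The same direction has to work along the entire boundary, and a single exception voids the guarantee. Even a conserved parity can rule out both conditions for every short invariant (Example 1). In this paper we replace the condition by a number, the *leak*, which is defined for every invariant, and prove matching bounds in terms of it.

***A fence on either side.*** The leak is zero exactly when every crossing edge is fenced at one of its endpoints, with the side varying arbitrarily from edge to edge. The earlier arguments fail here at their first step. Under a forwards fence, a walk that starts outside the invariant stays outside until it meets a reachable state. Under a mixed fence, a walk can cross the boundary without any sign that it has done so. We nevertheless give a deterministic polynomial algorithm. It constructs explicit regions that lie on one side of the invariant, without knowing which side, and lets the transition relation settle the choice.

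***A fence with holes.*** A positive leak allows edges that are fenced on neither side. There may be exponentially many. For example, a random inverse-polynomial fraction of the forwards fence already makes the leak polynomial (Example 2). For CDNF invariants of polynomial size and polynomial leak, our second algorithm takes $n^{O(\sqrt{\log n})}$ expected steps. We show that this unusual exponent cannot be improved by black-box algorithms.

The contributions are as follows.

- A procedure that, when the leak is zero, computes a short formula lying between the monotonization of the $s$-reachable states and that of the unknown invariant (§4).
- Deterministic polynomial inference of CDNF invariants of leak zero, including small decision trees (§5).
- A randomized algorithm with a bound for every invariant, in terms of its CNF size, DNF size and leak (§6).
- Black-box lower bounds that match this dependence on the leak and show that both sizes are needed (§7).

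Notation is fixed in §2 and the leak is defined in §3. Earlier work is discussed in §8.

## 2 Preliminaries

***Systems and invariants.*** A *state* is an element of $\{0,1\}^n$. We identify formulas with sets of states and with their characteristic functions. A transition system is a triple $(\mathit{Init},\delta,\mathit{Bad})$, with $\mathit{Init}$ and $\mathit{Bad}$ nonempty. A transition $(\sigma,\sigma')\in\delta$ *leaves* a set $I$ if $\sigma\in I$ and $\sigma'\notin I$. An *inductive invariant* contains $\mathit{Init}$, misses $\mathit{Bad}$, and is left by no transition.

Fix a bound $s$. Let $F$ be the set of states reachable from $\mathit{Init}$ in at most $s$ steps. Let $K$ be the set of states that reach $\mathit{Bad}$ in at most $s$ steps. Every inductive invariant $I$ satisfies
$$F\subseteq I\qquad\text{and}\qquad K\cap I=\emptyset .$$

***Use of SAT.*** One SAT call finds a transition leaving a given formula, if there is one. One bounded model checking (BMC) call [5] finds a state of $F$, or of $K$, satisfying a given formula, if there is one. As in [13], every SAT call counts as one step, and all other computation is counted as usual. We assume nothing about which model the solver returns. Logarithms are in base 2.

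***Cubes and cells.*** A *cube* is a set of states obtained by fixing some variables. Its *dimension* is the number of free variables, and an *edge* is a cube of dimension one. We write $\mathrm{hull}(X)$ for the smallest cube containing $X$, and $[x,y]$ for $\mathrm{hull}(\{x,y\})$. Distance is Hamming distance.

The *size* of $I$ is $|I|_{\rm cnf}+|I|_{\rm dnf}$, the least number of clauses in a CNF for $I$ plus the least number of terms in a DNF for $I$. It is at least 2 for an inductive invariant. A decision tree with $m$ leaves has size at most $m$.

In the analysis we fix smallest DNFs for $I$ and $\neg I$, and call their terms the *1-cells* and *0-cells*, respectively. The cells cover all states, and their number is the size of $I$.

## 3 Background: Monotonization, Fences, and the Leak

### 3.1 The Monotone Theory

We need only the basic notions of Bshouty's theory [8]. For a state $b$, write $v\le_b x$ if $v\in[b,x]$. A set is *$b$-monotone* if it is upward closed in this order. The set $\mathit{cube}_b(v)=\{x: v\le_b x\}$ is a cube, and the *monotonization*
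$$\mathcal M_b(X)=\bigcup_{v\in X}\mathit{cube}_b(v)$$
is the least $b$-monotone superset of $X$.

Negating variables turns $b$ into $0\cdots0$ and $\le_b$ into the coordinatewise order. Hence any two states have a meet $x\sqcap y$, and every cube is closed under meets. Every cube has a least element, and each of its other elements has a lower neighbor in the cube.

### 3.2 The Leak of an Invariant

A *boundary edge* of $I$ has one endpoint in $I$, its inner endpoint, and one outside. The invariant is *forwards fenced* if all inner endpoints are in $F$. It is *backwards fenced* if all outer endpoints are in $K$ [11].

**Definition 1 (Leak).** A state is *dark* if it is in neither $F$ nor $K$, and a set is dark if all its states are. A *hole* is a dark boundary edge. The *leak* of $I$ at depth $s$ is
$$\max_{C\text{ a dark cube}}\ \min\bigl(|C\cap I|,\ |C\setminus I|\bigr),$$
or $0$ if no cube is dark.

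**Lemma 1.** *A cube with at least $j$ states on each side of $I$ contains at least $j$ boundary edges. The leak is at most the number of holes, and it is zero iff there are no holes.*

*Proof.* By the edge-isoperimetric inequality [15], a set $A$ of at most half the states of a cube is joined to the rest of the cube by at least $|A|$ edges. Apply this to the smaller side. The bound on the leak follows. Conversely, a hole is a dark cube with one state on each side. ∎

Thus each fence condition implies leak zero. When the leak is zero, *every connected dark set lies on one side of $I$*. This is the only consequence of the hypothesis that §4 and §5 use.

**Example 1.** If no state of odd parity is dark, then every invariant has leak zero, because every edge has an odd endpoint.

For instance, let $n\ge3$, $\mathit{Init}=\{10\cdots0\}$ and $\mathit{Bad}=\{010\cdots0\}$. Let a transition flip any even number of the bits $x_2,\dots,x_n$. For $s\ge1$, the sets $F$ and $K$ consist of the odd states with $x_1=1$ and with $x_1=0$, respectively. The invariant $x_1$ has size 2 and leak zero.

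Now let $J$ be forwards fenced, at any depth. An even state with $x_1=1$ is unreachable and has a neighbor that reaches $\mathit{Bad}$, so it is not in $J$. The restriction of $J$ to $x_1=1$ is therefore a parity function, and $J$ needs $2^{n-2}$ terms and $2^{n-2}$ clauses. The backwards case is symmetric.

**Example 2.** Fix $I$, and put each inner endpoint of a boundary edge into a set $R$ independently with probability $p$. A cube with at least $2n^2/p$ states on each side contains at least $2n/p$ inner endpoints, by Lemma 1. It misses $R$ with probability at most $e^{-2n}$. There are $3^n$ cubes. So, with probability at least $1-2^{-n}$, the leak of $I$ is below $2n^2/p$ in every system that has $I$ as an inductive invariant and satisfies $R\subseteq F$.

## 4 Sandwich Monotonization

Under a forwards fence, $\mathcal M_b(F)=\mathcal M_b(I)$ for every $b\notin I$, and the algorithm of [13] computes this set. Under a mixed fence, neither side of the equation is usable. The set $\mathcal M_b(I)$ is not determined by $F$ and $K$. The set $\mathcal M_b(F)$ can need exponentially many terms, because $F$ is unconstrained wherever $K$ supplies the fence. We compute a short formula between the two.

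**Theorem 1.** *Let $I$ be an inductive invariant of leak zero and size at most $m$. Given $m$ and a state $b$, Algorithm 1 returns a $b$-monotone DNF $H$ with at most $m^2+m$ terms such that*
$$\mathcal M_b(F)\subseteq H\subseteq\mathcal M_b(I).$$
*It makes $O(m^6+n^2m^2)$ SAT calls and takes $\mathrm{poly}(n,m)$ steps.*

Throughout this section, the order is $\le_b$. Call a set of states *coherent* if the hull of every three of its members misses $K$.

**Algorithm 1.** Sandwich monotonization
```
procedure Sandwich(b)
1   H ← false;  V ← ∅
2   while F \ H ≠ ∅ do
3       v ← a minimal state of F that lies outside H
4       V ← V ∪ {v};  w ← v
5       if some coherent S ⊆ V has v ∈ S and |S| = m+1 then
6           w ← v ⊓ v′, for any v′ ∈ S \ {v}
7           while w has a lower neighbor w′ ∉ K do w ← w′
8       H ← H ∨ cube_b(w)
9   return H
```

Without lines 5–7, the algorithm would enumerate the minimal states of $F$, as the monotonization procedure of [13] does. The new lines take advantage of a long enumeration: many minimal states together prove that a dark state beneath them is in $I$.

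**Lemma 2.** *Under the assumptions of Theorem 1, let $S$ be a coherent set of $m+1$ minimal states of $F$. The meet of any two distinct members of $S$ is dark and belongs to $I$.*

*Proof.* Note that $|S|\ge3$. Take distinct $u,u',u''\in S$ and let $C=[u\sqcap u'\sqcap u'',\,u]$. This cube lies in the hull of the three states, so it misses $K$. Its states other than $u$ lie strictly below $u$, so they are not in $F$. Hence $C\setminus\{u\}$ is dark. It is also connected, since each of its states can descend within it to the bottom of $C$.

Distinct minimal states are incomparable, so $C\setminus\{u\}$ contains both $u\sqcap u'$ and $u\sqcap u''$. These meets are therefore dark and on the same side of $I$.

Any two pairs from $S$ are joined by a sequence of pairs in which consecutive pairs share a member. So all pairwise meets are on the same side of $I$. Finally, $S\subseteq I$ and there are at most $m$ cells. Two members of $S$ thus lie in a common 1-cell, and so does their meet. ∎

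*Proof of Theorem 1.* We first show that $w\in I$ at line 8. If the test in line 5 fails, then $w=v\in F$. Otherwise, the walk in line 7 starts at a dark state of $I$ strictly below $v$, by Lemma 2. Every state it moves to is outside $K$, and is outside $F$ by the minimality of $v$. The walk is dark, so it stays in $I$.

It follows that $H\subseteq\mathcal M_b(I)$. On termination, $H$ is a $b$-monotone superset of $F$, so it contains $\mathcal M_b(F)$.

In every iteration $w\le_b v$. Both states are outside $H$ before the iteration and inside it afterwards, so neither $v$ nor $w$ ever repeats. We count the two kinds of iterations.

- Suppose the test succeeds. The walk ends at a state $w\in I$ whose lower neighbors are all in $K$. Then $w$ is the least element of any 1-cell containing it. There are at most $m$ such iterations.
- Suppose the test fails. Charge the iteration to a 1-cell containing $v$. A subset of a 1-cell is coherent, so no cell is charged $m+1$ times. There are at most $m^2$ such iterations.

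Line 3 takes $O(n)$ BMC calls: start in $F\setminus H$ and repeatedly move to a strictly lower state of $F$. The result is outside $H$ because $H$ is upward closed. For line 5 we keep a table with the outcome of one BMC call for each triple from $V$, at a total cost of $O(m^6)$ calls. Finding $S$ from the table is a single SAT call. Each walk takes $O(n^2)$ calls. ∎

The proof remains valid when $F$ and $K$ are exchanged and $I$ is replaced by $\neg I$. For a state $a$, let $S_0(a)$ be the complement of the output of $\mathrm{Sandwich}(a)$. Let $S_1(a)$ be the complement of the output of the exchanged procedure. We call $S_\lambda(a)$ the *star* with *center* $a$ and *label* $\lambda$. A star may be empty.

**Lemma 3.** *Under the assumptions of Theorem 1:*

1. *If $x\in S_\lambda(a)$, then $[a,x]\subseteq S_\lambda(a)$.*
2. *$S_0(a)$ misses $F$, and $S_1(a)$ misses $K$.*
3. *$S_\lambda(a)$ contains every $\lambda$-cell that contains $a$.*

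*Proof.* By symmetry, take $\lambda=0$. The first two items hold because $H$ is $a$-monotone and contains $F$. If $a$ and $x$ lie in one 0-cell, then $[a,x]$ misses $I$. Hence $x\notin\mathcal M_a(I)$, and so $x\notin H$. ∎

## 5 Deterministic Inference With a Mixed Fence

**Theorem 2.** *Suppose the system has an inductive invariant $I$ of size at most $m$ whose leak at depth $s$ is zero. Given $s$ and $m$, Algorithm 2 finds an inductive invariant deterministically, with $O(m^8+n^2m^4)$ SAT calls and $\mathrm{poly}(n,m)$ steps.*

The algorithm begins by covering all states with a list of stars. For a state $x$, let $\mathit{home}(x)$ be the first star in the list that contains $x$, and let $g(x)$ be the label of that star. By Lemma 3(2), $g$ is 1 on $F$ and 0 on $K$. It is a first guess at $I$, which may be wrong on many dark states.

To repair the guess at a state $y$, we intersect the home of $y$ with the star of the opposite label centered at $y$:
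$$\mathit{Reg}(y)=\mathit{home}(y)\cap S_{1-g(y)}(y).$$
The algorithm ignores $g$ inside the regions it has created. It puts such a region into the candidate only when a transition forces it to.

**Algorithm 2.** Inference with a mixed fence
```
procedure Mixed-Fence(Init, δ, Bad, s, m)
 1   while some state a lies in no star of the (initially empty) list do
 2       append S_0(a) and S_1(a) to the list
 3   Regions ← ∅
 4   A ← {x : g(x) = 1 and x lies in no member of Regions};  J ← A
 5   while some transition (σ, σ′) leaves J do
 6       if σ ∈ A then o ← σ
 7       else o ← origin(R), for a region R ∋ σ added to J since line 4
 8       if σ′ lies in some R′ ∈ Regions then
 9           J ← J ∪ R′;  origin(R′) ← o
10       else add Reg(o) and Reg(σ′) to Regions;  goto 4
11   return J
```

At line 10 the algorithm knows that $g$ is wrong at $o$ or at $\sigma'$, but not at which. The next lemma shows that it is safe to repair both, and that one of the two repairs makes progress.

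**Lemma 4.** *Under the assumptions of Theorem 2, for every state $y$:*

1. *$\mathit{Reg}(y)$ is dark and lies on one side of $I$.*
2. *If $g(y)\ne I(y)$ and $C$ is a cell containing $y$, then $C\cap\mathit{home}(y)\subseteq\mathit{Reg}(y)$.*

*Proof.* The region is the intersection of two stars with opposite labels, so it is dark by Lemma 3(2).

Let $a$ be the center of $\mathit{home}(y)$, and let $z\in\mathit{Reg}(y)$. By Lemma 3(1), $\mathit{home}(y)$ contains $[a,y]$ and $[a,z]$, and the other star contains $[y,z]$. The coordinatewise majority $\mu$ of $a,y,z$ lies in all three intervals. Therefore
$$[y,\mu]\subseteq[a,y]\cap[y,z]\subseteq \mathit{Reg}(y),\qquad [\mu,z]\subseteq[a,z]\cap[y,z]\subseteq \mathit{Reg}(y).$$
These two cubes are dark and share $\mu$, so $I(z)=I(y)$.

For the second item, $C$ has label $I(y)=1-g(y)$. Lemma 3(3) gives $C\subseteq S_{1-g(y)}(y)$. ∎

*Proof of Theorem 2.* By Lemma 3(3), each iteration of line 2 covers a cell that contains $a$. That cell was not covered before, so there are at most $m$ iterations.

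The loop in line 5 maintains the following property of each region $R$ added to $J$:
$$\mathit{origin}(R)\in A,\qquad\text{and}\qquad \mathit{origin}(R)\in I\ \text{ implies }\ R\subseteq I .$$
Indeed, by induction, the state $o$ chosen in line 6 or 7 is in $A$, and $o\in I$ implies $\sigma\in I$. Since $I$ is inductive, $o\in I$ implies $\sigma'\in I$. At line 9, Lemma 4(1) then gives the property for $R'$.

Consider an execution of line 10. Both $o$ and $\sigma'$ lie outside all existing regions. We have $g(o)=1$ because $o\in A$, and $g(\sigma')=0$ because $\sigma'\notin A$. As $o\in I$ implies $\sigma'\in I$, some $y\in\{o,\sigma'\}$ has $g(y)\neq I(y)$.

Let $C$ be a cell containing $y$. The set $C\cap\mathit{home}(y)$ contains $y$, so the regions did not cover it before. They cover it from now on, by Lemma 4(2). There are at most $m^2$ pairs of a cell and a listed star of the opposite label. Hence line 10 is executed at most $m^2$ times, and there are at most $2m^2$ regions.

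Each execution of line 9 adds a new region to $J$, so line 5 makes $O(m^4)$ SAT calls in total. Algorithm 1 is called $O(m^2)$ times. All the sets involved are Boolean combinations of stars and have formulas of polynomial length. The stated bounds follow from Theorem 1.

Finally, no transition leaves the returned set $J$. The regions are dark, and $g$ is 1 on $F$ and 0 on $K$. So $\mathit{Init}\subseteq F\subseteq J$, and $J$ misses $K\supseteq\mathit{Bad}$. ∎

## 6 Inference With an Arbitrary Leak

When the leak is positive, a connected dark set can have many states on both sides of $I$, and the regions of §5 are no longer reliable. We turn to sampling.

**Theorem 3.** *Suppose the system has an inductive invariant $I$ of size at most $m$ whose leak at depth $s$ is at most $\gamma$. Given $s$, $m$ and $\gamma$, Algorithm 3 finds an inductive invariant. Its output is always correct, and its expected number of SAT calls and other steps is*
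$$(\gamma+2)^{O(1)}\cdot(nm)^{O(\sqrt{\log(\gamma+2)})}.$$

Fix the least integer $k\ge1$ with $2^k>\gamma$.

### 6.1 The Algorithm

A *description* $\theta$ is a sequence of $m$ cubes, each labeled 0 or 1, in which cubes with opposite labels are disjoint. Let $\theta(x)$ be the label of a cube containing $x$, or $\bot$ if there is none. There are at most $(2\cdot3^n)^m\le e^{2nm}$ descriptions. The cells of $I$, repeated if necessary, form a description $\theta^*$.

We use four kinds of *constraints*, where $x,x'$ are states, $\lambda\in\{0,1\}$, and $D_1,D_0$ are cubes:

- **(C1)** $\theta(x)=\lambda$.
- **(C2)** $\theta(x)\ne\bot$.
- **(C3)** If $\theta(x)=1$, then $\theta(x')=1$.
- **(C4)** $\theta$ does not have both a 1-cube containing $D_1$ and a 0-cube containing $D_0$.

There are at most $2^{5n}$ constraints, and each can be checked in polynomial time. A constraint is *valid* if $\theta^*$ satisfies it.

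**Lemma 5.** *Under the assumptions of Theorem 3, there are a number $\eta=2^{-O(k)}(nm)^{-O(\sqrt k)}$ and a deterministic procedure $\mathrm{Cut}$ with the following property. Given any descriptions $\theta_1,\dots,\theta_M$, the procedure returns either an inductive invariant or a valid constraint violated by at least $\eta M$ of them. It takes $\mathrm{poly}(n,m,M,1/\eta)$ SAT calls and other steps.*

The procedure is used in a halving scheme of the kind introduced by Bshouty et al. [9].

**Algorithm 3.** Inference with an arbitrary leak
```
procedure Leaky-Fence(Init, δ, Bad, s, m, γ)
1   Γ ← ∅;  M ← ⌈12n/η²⌉
2   loop
3       draw θ_1, …, θ_M independently and uniformly
            from the descriptions that satisfy Γ
4       if Cut(θ_1, …, θ_M) returns an invariant then return it
5       else add the returned constraint to Γ
```

For line 3 we use the theorem of Bellare, Goldreich and Petrank [4]: for any NP relation, a uniformly random witness for an instance that has one can be generated in expected polynomial time with an NP oracle.

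### 6.2 Finding a Constraint

The procedure first tries a sequence of threshold votes of the sample as invariants. If they all fail without yielding a useful constraint, it has many states on which the vote takes different values. From these it builds a cube that some descriptions label 1, some label 0, and some split into two large parts. Whatever BMC reports about this cube, one of the three groups is refuted.

*Proof of Lemma 5.* Set
$$r=\lceil\sqrt k\,\rceil,\quad \Lambda=2^k(n+1)^r,\quad \varepsilon=\frac1{3072m^2},\quad t=\frac{2m\Lambda}{\varepsilon},\quad L=192m^2t,$$
$$\eta=\min\left\{\frac1{4L},\ \frac{\varepsilon}{64}\Bigl(\frac\Lambda L\Bigr)^{2r+2}\right\}.$$
Since $L/\Lambda=O(m^5)$, the number $\eta$ has the stated form. All fractions below refer to the sample, counted with multiplicity.

**Step 1: a ladder of states.** Let $q(x)$ be the fraction of descriptions with $\theta(x)=1$. For $j=0,\dots,L-1$, put $\tau_j=\frac14+\frac j{2L}$ and $J_j=\{x:q(x)\ge\tau_j\}$. This set is a threshold of DNFs, so it has a formula of polynomial length. Check whether $J_j$ is an inductive invariant, and return it if so. Otherwise, the solver supplies one of the following.

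- An initial state $x\notin J_j$. Return $\theta(x)=1$, which more than a quarter of the sample violates.
- A bad state $x\in J_j$. Return $\theta(x)=0$, which at least a quarter of the sample violates.
- A transition $(x,x')$ leaving $J_j$, with $q(x)\ge\tau_j+\frac1{4L}$. Return (C3). It is violated by a fraction at least $q(x)-q(x')>\frac1{4L}$.
- A transition $(x,x')$ leaving $J_j$, with $q(x)<\tau_j+\frac1{4L}$. If a fraction at least $\frac1{4L}$ has $\theta(x)=\bot$, return (C2). Otherwise set $x_j=x$.

Each of these constraints is valid. If nothing has been returned, we have states $X=\{x_0,\dots,x_{L-1}\}$ such that
$$q(x_{j'})-q(x_j)\ \ge\ \frac{j'-j}{4L}\qquad\text{for }j<j'. \tag{1}$$
In particular, the states are distinct. Each has $\frac14\le q(x_j)<\frac34$ and receives $\bot$ from a fraction below $\frac1{4L}$. So each is labeled 1 by at least $\frac14$ of the sample and 0 by at least $\frac18$.

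**Step 2: triples that disagree in three ways.** Call a triple $(\theta,\theta',\theta'')$ from the sample *good* if there are cubes $C,C_1,C_0$ such that:

- $C$ is the intersection of a 1-cube of $\theta$ with a 0-cube of $\theta'$;
- for each $\lambda\in\{0,1\}$, $C_\lambda$ is the intersection of $C$ with a $\lambda$-cube of $\theta''$, and $|C_\lambda\cap X|\ge2\Lambda$.

We claim that at least an $\varepsilon/64$ fraction of the triples are good.

For a random pair $(\theta,\theta')$, the expected fraction of $x\in X$ with $\theta(x)=1$ and $\theta'(x)=0$ is at least $\frac1{32}$. So at least $\frac1{64}$ of the pairs have at least $L/64$ such states. Fix such a pair. These states are covered by at most $m^2$ intersections of a 1-cube of $\theta$ with a 0-cube of $\theta'$. One intersection $C$ therefore has $|C\cap X|\ge L/(64m^2)=3t$.

Let $X^+$ and $X^-$ be the $t$ states of $C\cap X$ with the highest and the lowest indices. By (1), $q$ is larger by at least $t/(4L)$ at every state of $X^+$ than at every state of $X^-$. For a random $\theta''$, let $\alpha$ be the fraction of $X^+$ that it labels 1, and $\beta$ the fraction of $X^-$ that it labels 0. Then
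$$\mathbb E[\min(\alpha,\beta)]\ \ge\ \mathbb E[\alpha+\beta-1]\ \ge\ \frac t{4L}-\frac1{4L}\ \ge\ \frac t{8L}=2\varepsilon .$$
Hence $\min(\alpha,\beta)\ge\varepsilon$ with probability at least $\varepsilon$. In that event, some 1-cube and some 0-cube of $\theta''$ each contain at least $\varepsilon t/m=2\Lambda$ states of $C\cap X$. This proves the claim.

The procedure finds all good triples by enumeration and fixes cubes $C,C_1,C_0$ for each.

**Step 3: cubes shared by many triples.** We maintain a set $G$ of good triples, initially all of them. We also maintain $D_1$, initially empty and afterwards a cube, which lies in the cube $C_1$ of every triple in $G$.

Suppose that $D_1$ is empty or has dimension less than $k$. At most $\Lambda$ states are at distance less than $r$ from $D_1$. Call the other states *far*; all states are far when $D_1$ is empty. Every triple in $G$ has at least $\Lambda$ far states of $X$ in its cube $C_1$. By averaging, some far $x\in X$ lies in $C_1$ for at least a $\Lambda/L$ fraction of $G$. Keep only those triples, and replace $D_1$ by $\mathrm{hull}(D_1\cup\{x\})$.

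Each such step after the first raises the dimension by at least $r$. Since $r^2\ge k$, the dimension reaches $k$ within $r+1$ steps.

Continuing with the remaining triples, build a cube $D_0$ of dimension at least $k$ inside their cubes $C_0$ in the same way. At the end, $G$ contains a fraction at least $\frac\varepsilon{64}(\Lambda/L)^{2r+2}\ge\eta$ of all triples. Its projection on each of the three coordinates therefore contains at least an $\eta$ fraction of the sample.

**Step 4: two BMC calls.** Let $D=\mathrm{hull}(D_1\cup D_0)$. It lies in the cube $C$ of every triple in $G$. Check whether $D$ meets $F$ and whether it meets $K$.

- If $x\in D\cap F$, return $\theta(x)=1$. It is valid, and the second member of every triple in $G$ violates it.
- If $x\in D\cap K$, return $\theta(x)=0$. It is valid, and every first member violates it.
- Otherwise $D$ is dark. Return (C4) for $D_1,D_0$, which every third member violates. It is valid, since otherwise $D$ would have at least $2^k>\gamma$ states on each side of $I$.

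The procedure makes $O(L)$ SAT calls, and its other work is polynomial in $n$, $m$, $M$ and $L$. ∎

*Proof of Theorem 3.* Let $W$ be the set of descriptions that satisfy $\Gamma$. All constraints in $\Gamma$ are valid, so $\theta^*\in W$ at all times.

Consider one round. We bound the probability that, for some constraint, the fraction of the sample that violates it exceeds the fraction of $W$ that violates it by at least $\eta/2$. By Hoeffding's inequality and a union bound, this probability is at most $2^{5n}e^{-M\eta^2/2}\le\frac12$.

So, with probability at least $\frac12$, the round either returns an invariant or removes at least an $\eta/2$ fraction of $W$. Since $1\le|W|\le e^{2nm}$, the latter happens at most $4nm/\eta$ times. The expected number of rounds is $O(nm/\eta)$, and the expected total cost is $\mathrm{poly}(n,m,1/\eta)$. The bound follows because $k=O(\log(\gamma+2))$. ∎

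**Remark 1 (Unknown parameters).** Neither inference algorithm needs to be told $m$ or $\gamma$. Interleave runs for all $m\in\{2,4,\dots,2^n\}$ and $k\in\{1,\dots,n\}$, and stop at the first output that is verified to be an inductive invariant. This costs a factor polynomial in $n$.

## 7 Lower Bounds

A *black-box* algorithm knows $\mathit{Init}$ and $\mathit{Bad}$, has unlimited computational power, and accesses $\delta$ only by queries of the following form. It names an integer $d\ge1$ and an arbitrary set of state sequences, each with at most $d$ transitions. It receives a member of the set that is an execution of $\delta$, or is told that there is none. The query costs $d$. The algorithm must work whichever execution is returned.

Inductiveness checks and the Hoare queries of [10] cost 1, and BMC at depth $d$ costs $d$. The algorithms of §5 and §6 are black-box, since their other SAT calls do not mention $\delta$.

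**Theorem 4.** *For each of the following classes, every randomized black-box algorithm that always finds an inductive invariant has at least the stated expected cost on some system in the class.*

1. *Let $r\ge1$ and $h\ge2$ be integers, and let $\ell=h^r$. For systems with $r\ell$ variables and an invariant of size at most $2r\ell^2$ and leak at most $2^{r^2+r}$ at depth 1, the cost is at least $\ell^r/2-1$.*
2. *For systems with $n$ variables and an invariant of size at most $n+1$, the cost is at least $2^{n-1}-1$.*
3. *Let $n$ be even. For systems with $n$ variables and an invariant of DNF size $O(n)$ and leak zero at depth 0, the cost is at least $2^{n/2-1}-1$. The same holds with CNF in place of DNF.*

Item 1 is the source of the square root. Item 3 shows that Theorem 2 needs both sizes. All three follow by deleting a few unpredictable transitions from an unsafe system.

**Lemma 6.** *Let $\mathit{Bad}$ be reachable in $(\mathit{Init},\delta_0,\mathit{Bad})$, and let $T\ge2$ be an integer. Let $I$ be a random set that contains $\mathit{Init}$ and misses $\mathit{Bad}$. Suppose each transition of $\delta_0$ leaves $I$ with probability at most $1/(T-1)$. Obtain $\delta_I$ by deleting the transitions that leave $I$. Then $I$ is an inductive invariant for $\delta_I$, and a black-box algorithm that always finds an invariant for $\delta_I$ has expected cost at least $T/2-1$.*

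*Proof.* The first claim is immediate. Let the oracle answer each query with the first suitable execution in some fixed order. Fix the algorithm's coins and an integer $Q\ge0$, and run the algorithm on $\delta_0$ with budget $Q$.

The answers contain at most $Q$ transitions. If the run outputs a set that contains $\mathit{Init}$ and misses $\mathit{Bad}$, add one transition of $\delta_0$ that leaves this set. Such a transition exists because $\mathit{Bad}$ is reachable.

With probability at least $1-\frac{Q+1}{T-1}$, all these transitions belong to $\delta_I$. Since $\delta_I\subseteq\delta_0$, the run on $\delta_I$ then receives the same answers, and does not find an invariant within budget $Q$. The expected cost is therefore at least
$$\sum_{Q=0}^{T-2}\Bigl(1-\frac{Q+1}{T-1}\Bigr)=\frac T2-1. \qquad ∎$$

*Proof of Theorem 4.* **Item 1.** There are $r$ blocks of $\ell$ variables, written $x_{i,j}$. For $c\in\{1,\dots,\ell\}^r$, let $e_c$ be the state whose true variables are exactly $x_{1,c_1},\dots,x_{r,c_r}$. Order these states lexicographically by $c$. The first is the only initial state and the last is the only bad state.

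Call a state *heavy* if it has at least $r^2+r$ true variables. The relation $\delta_0$ takes each $e_c$ other than the last to its successor, and takes every heavy state to the bad state.

Choose $c$ uniformly among all tuples but the last. Independently, give each variable a uniformly random color out of $h$. Let $I=P\wedge E_c$, where:

- $P$ says that within each block, all true variables have the same color.
- $E_c$ scans the blocks $i=1,\dots,r$. It rejects if $x_{i,j}=1$ for some $j>c_i$. Otherwise it accepts if $x_{i,c_i}=0$, and moves on if $x_{i,c_i}=1$. It accepts after the last block.

*Size.* The formula $P$ has a DNF with $h^r=\ell$ terms, one for each choice of a color per block. It has a CNF with at most $r\binom\ell2$ clauses. The formula $E_c$ is a decision tree with at most $r+1$ accepting and $r\ell$ rejecting leaves. So $I$ has size at most $(r+1)\ell+r\ell+r\binom\ell2\le2r\ell^2$.

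*Cost.* We have $e_{c'}\in I$ iff $c'\le c$. Thus $I$ contains $\mathit{Init}$ and misses $\mathit{Bad}$, and each successor transition leaves $I$ with probability $1/(\ell^r-1)$. A state with $u$ true variables satisfies $P$ with probability at most $h^{-(u-r)}$. For a heavy state this is at most $h^{-r^2}=\ell^{-r}$. Lemma 6 applies with $T=\ell^r$.

*Leak.* The set $I$ is closed under changing true variables to false. This is clear for $P$. It holds for $E_c$ because $E_c$ rejects exactly when, for some $i$ and some $j>c_i$, the variables $x_{1,c_1},\dots,x_{i-1,c_{i-1}},x_{i,j}$ are all true.

A heavy state outside $I$ keeps its transition to the bad state, so it is not dark at depth 1. Take a dark cube of dimension at least $r^2+r$, and set all its free variables to true. The resulting state is heavy and dark, so it is in $I$. By closure, the whole cube is in $I$. Only smaller cubes contribute to the leak, which is therefore at most $2^{r^2+r}$.

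**Item 2.** Read states as integers. Let $\delta_0$ count up from the initial state $0$ to the bad state $2^n-1$. Let $I=\{x:x\le c\}$ for a uniform $c<2^n-1$. Comparison with a constant is a decision tree with at most $n+1$ leaves. Apply Lemma 6 with $T=2^n$.

**Item 3.** Write states as pairs $(x,y)$ of $n/2$-bit integers, and run the counter of item 2 on the diagonal $x=y$. Make all off-diagonal states initial as well. The set $I=(x\ne y)\vee(x\le c)$ has a DNF with $O(n)$ terms. Every state outside $I$ is diagonal, so all its neighbors are initial. Hence there are no holes. Apply Lemma 6 with $T=2^{n/2}$. For the CNF version, reverse the transitions, exchange $\mathit{Init}$ and $\mathit{Bad}$, and complement $I$. ∎

**Corollary 1.** *Let $N$ be sufficiently large and $4\le\gamma\le2^{N-1}$. Consider systems with at most $N$ variables that have an invariant of size at most $N$ and leak at most $\gamma$ at depth 1. The optimal worst-case expected cost of black-box inference for these systems is*
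$$\bigl(\gamma\cdot N^{\sqrt{\log\gamma}}\bigr)^{\Theta(1)}.$$

*Proof.* The upper bound is Theorem 3. For the lower bound, item 2 with $n=\lfloor\log\gamma\rfloor$ gives cost at least $\gamma/4-1$, since the leak is at most $2^n$.

Let $r=\lfloor\sqrt{(\log\gamma)/2}\rfloor\ge1$, so that $2^{r^2+r}\le\gamma$. If $N<2^{4r}$, then $N^{\sqrt{\log\gamma}}\le\gamma^4$, and the first bound suffices.

Otherwise let $h=\lfloor N^{1/(4r)}\rfloor\ge2$. Then $N^{1/8}\le\ell\le N^{1/4}$ and $2r\ell^2\le\ell^4\le N$. Item 1 gives cost at least $N^{r/8}/2-1$. The larger of the two bounds has the required form. ∎

In particular, when the size and the leak are both polynomial in $n$, black-box inference takes $n^{\Theta(\sqrt{\log n})}$ in the worst case.

## 8 Related Work

***Inference under the fence condition.*** The fence condition was introduced in [11], which handles monotone and almost-monotone invariants with one fence and CDNF invariants with both. The closest result to ours is that of Feldman and Shoham [13], who handle CDNF invariants with one complete fence. Theorem 2 has a weaker hypothesis than both their forwards and their backwards theorem. When their hypothesis holds, their bound of $O(n^2|I|_{\rm cnf}|I|_{\rm dnf})$ calls is the smaller polynomial. Algorithm 1 extends their monotonization procedure, and lines 1–2 of Algorithm 2 use Bshouty's argument for bounding a monotone basis [8]. The geometric reading of monotonization in terms of intervals and visibility comes from [12, 13]. We know of no earlier bound for a fence that changes sides or has holes.

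***Learning with missing answers.*** Exact learning has been studied with membership answers that are randomly missing [3], maliciously missing or wrong [2], or unreliable near the boundary [6]. Dark states play the role of missing answers. Those models, however, supply correctly labeled examples or counterexamples. A counterexample to induction supplies only an implication [14], and this ambiguity is what line 10 of Algorithm 2 and Lemma 5 have to overcome. The pigeonhole step in Lemma 2, which passes from many sets to their common part, resembles sunflower plucking in Razborov's approximation method [19].

***Halving with an NP oracle.*** The halving algorithm is classical [1, 17]. Its implementation by sampling with an NP oracle is due to Bshouty, Cleve, Gavaldà, Kannan and Tamon [9], and the outer loop of Algorithm 3 follows theirs. In learning, any counterexample to the majority vote refutes half of the sample. In inference, a counterexample to induction may refute almost none of it. The new ingredient is Lemma 5, which turns a long sequence of weak counterexamples into one strong constraint.

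***Lower bounds for inference.*** Feldman, Immerman, Sagiv and Shoham [10] proved an exponential black-box lower bound for short CNF invariants in unrestricted systems. Our query model follows theirs, and Theorem 4(2) is a simple bound of the same kind. Items 1 and 3 add control over the leak.

## 9 Conclusion

For invariants with short CNF and DNF representations, the direction of the fence does not matter. Inference is deterministic and polynomial as long as bounded search reaches each boundary edge from some side. The fence need not be complete either: the cost rises gradually with the leak, at a rate that Theorem 3 and Corollary 1 determine for black-box algorithms, up to a constant in the exponent.

Two questions remain open. We do not know whether the bound of Theorem 3 can be achieved deterministically when the leak is positive. The polynomials in our bounds are also large, and it remains to be seen whether regions of unknown side, as in §5, are useful in a practical model checker.

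## References

1. D. Angluin. Queries and concept learning. *Machine Learning* 2(4), 1988.
2. D. Angluin, M. Kriķis, R. H. Sloan, G. Turán. Malicious omissions and errors in answers to membership queries. *Machine Learning* 28, 1997.
3. D. Angluin, D. K. Slonim. Randomly fallible teachers: learning monotone DNF with an incomplete membership oracle. *Machine Learning* 14(1), 1994.
4. M. Bellare, O. Goldreich, E. Petrank. Uniform generation of NP-witnesses using an NP-oracle. *Information and Computation* 163(2), 2000.
5. A. Biere, A. Cimatti, E. M. Clarke, Y. Zhu. Symbolic model checking without BDDs. TACAS 1999.
6. A. Blum, P. Chalasani, S. A. Goldman, D. K. Slonim. Learning with unreliable boundary queries. COLT 1995.
7. A. R. Bradley. SAT-based model checking without unrolling. VMCAI 2011.
8. N. H. Bshouty. Exact learning Boolean functions via the monotone theory. *Information and Computation* 123(1), 1995.
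9. N. H. Bshouty, R. Cleve, R. Gavaldà, S. Kannan, C. Tamon. Oracles and queries that are sufficient for exact learning. *Journal of Computer and System Sciences* 52(3), 1996.
10. Y. M. Y. Feldman, N. Immerman, M. Sagiv, S. Shoham. Complexity and information in invariant inference. POPL 2020. arXiv:1910.12256.
11. Y. M. Y. Feldman, M. Sagiv, S. Shoham, J. R. Wilcox. Learning the boundary of inductive invariants. POPL 2021. arXiv:2008.09909.
12. Y. M. Y. Feldman, M. Sagiv, S. Shoham, J. R. Wilcox. Property-directed reachability as abstract interpretation in the monotone theory. POPL 2022. arXiv:2111.00324.
13. Y. M. Y. Feldman, S. Shoham. Invariant inference with provable complexity from the monotone theory. SAS 2022. arXiv:2208.07451.
14. P. Garg, C. Löding, P. Madhusudan, D. Neider. ICE: a robust framework for learning invariants. CAV 2014.
15. L. H. Harper. Optimal assignments of numbers to vertices. *Journal of SIAM* 12(1), 1964.
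16. S. K. Lahiri, S. Qadeer. Complexity and algorithms for monomial and clausal predicate abstraction. CADE 2009.
17. N. Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. *Machine Learning* 2(4), 1988.
18. K. L. McMillan. Interpolation and SAT-based model checking. CAV 2003.
19. A. A. Razborov. Lower bounds on the monotone complexity of some Boolean functions. *Doklady Akademii Nauk SSSR* 281(4), 1985.
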